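\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{On Fast Switching in Stable Multi-Equilibrium DAEs:\\ A Sharp Gap in the Ultimate Bound under Variable Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a switched affine differential-algebraic equation (DAE) with mode-dependent equilibria, a switch resets the state onto a new consistency set. We ask how far these resets can accumulate when switching is fast. We consider index-one systems whose homogeneous part is exponentially stable under arbitrary switching, and allow $N$ switches per unit time. We show that the order of the ultimate bound in $N$ is determined by the resets alone. If the loads can shift every algebraic constraint, there is a gap: the ultimate bound either stays bounded or is at least of order $N/(\log N)^{m-2}$, where $m$ is the number of distinct linear consistency projectors. The first case occurs exactly when all infinite right products of these projectors converge. The exponent $m-2$ is attained for every $m\ge2$, even by a DC power-flow network with switched lines and inverter roles. Under i.i.d.\ switching with bounded dwell times, and with no condition on the loads, the stationary root-mean-square state is bounded or grows like the square root or the first power of the switching rate. A linear-algebraic test decides which.
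\end{abstract}

\begin{IEEEkeywords}
Switched DAEs, consistency projectors, practical stability, infinite matrix products, random switching, power networks.
\end{IEEEkeywords}

\section{Introduction}
Large computing loads change their power demand abruptly and often. Shenoy, Ajeyemi, Abdelgalil, Cavraro, Dall'Anese and Poveda~\cite{source} model a grid that serves such loads as a switched affine differential-algebraic equation (DAE), in which each mode has its own equilibrium and consistency set. For general index-one systems with stable modes, they prove practical stability when the average dwell time $\tau_d$ exceeds a threshold, and they identify the limit set as $\tau_d\to\infty$. Their estimate charges a residual to every reset, so it gives no uniform bound as $\tau_d\to0$ or as the permitted bursts of switches become longer. This raises a question about the resets themselves. \emph{If switching cannot destabilize the homogeneous system, can the residuals still accumulate, and at what rates?}

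For switched affine ODEs nothing accumulates: stability of the linear part under arbitrary switching gives one compact attractor for all switching signals~\cite{dellarossa}. Other results on multiple equilibria rely on slow switching~\cite{veer,abdelgalil}. For switched DAEs, the arbitrary-switching conditions of~\cite{liberzon} concern a common equilibrium, while~\cite{mostacciuolo} gives sufficient conditions for an averaged model of a non-homogeneous system. For resets without flows, iterated \emph{orthogonal} projections onto finitely many affine subspaces are always bounded~\cite{aharoni,meshulam,bauschke}. Consistency projectors, however, are usually oblique. Their accumulation is an instance of marginal instability, where growth can have a fractional exponent~\cite{protasov,varney} or no exponent at all~\cite{morris}. A bounded-or-linear alternative is known when the diagonal blocks have dominant products with simple leading eigenvalues~\cite{protasov}.

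The closest tool is due to Vladimirov, Elsner and Beyn~\cite{veb}. They show that all left products of a finite set of matrices converge if and only if its trajectories have bounded variation. We need to know how slowly the variation can grow when this property fails. To our knowledge that question has not been studied, and we answer it for projectors with bounded products.

Our results concern index-one systems whose homogeneous part is exponentially stable under arbitrary switching. With $N$ the number of switches allowed per unit time, they are the following.
\begin{enumerate}
\item Up to constants, the ultimate bound equals the largest displacement that $N$ resets can produce with no flow between them (Theorem~\ref{thm:red}).
\item If the loads can shift every algebraic constraint, the ultimate bound is either bounded in $N$ or at least of order $N/(\log N)^{m-2}$, where $m$ counts the distinct linear projectors (Theorem~\ref{thm:gap}). The exponent is optimal for every $m\geq2$ (Theorem~\ref{thm:sharp}).
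\item In a DC power-flow network, resets do not accumulate under line switching alone, or under switching between grid-forming and grid-following roles alone. The two together realize each of the rates $N/(\log N)^{m-2}$ (Proposition~\ref{prop:grid}).
\item Under i.i.d.\ switching with bounded dwell times scaled by $\tau_d$, the stationary root-mean-square state is bounded, of order $\tau_d^{-1/2}$, or of order $\tau_d^{-1}$. We characterize each case (Theorem~\ref{thm:rand}).
\end{enumerate}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:grid} describes the network model. Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and stochastic switching, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The symbol $|\cdot|$ stands for the Euclidean norm of a row or column vector, the induced norm of a matrix, or the length of a word. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the system data, and $a\asymp b$ if $a\lesssim b\lesssim a$. In particular, constants never depend on $\tau_d$, $N_0$ or $N$.

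\subsection{Switched Affine DAEs}
Let $\Q$ be a finite set of modes, and consider
\begin{equation}\label{eq:dae}
E_q\dot\xi=A_q\xi+b_q,\qquad \xi\in\R^n,\quad q\in\Q .
\end{equation}
\begin{assump}\label{as:reg}
Every pair $(E_q,A_q)$ is regular and of index at most one, and every $A_q$ is invertible.
\end{assump}
We recall the solution formulas from~\cite{trenn,source}. Mode $q$ has the equilibrium $\xi_q^*=-A_q^{-1}b_q$. Let $L_q$ be the projector onto $A_q^{-1}\im E_q$ along $\ker E_q$. On the consistency set $\mathcal C_q=\xi_q^*+\im L_q$ the state obeys $\dot\xi=F_q(\xi-\xi_q^*)$, for a matrix $F_q=L_qF_qL_q$. A switch into mode $q$ applies the reset
\[
\Pi_q(\xi)=L_q\xi+d_q,\qquad d_q=(I-L_q)\xi_q^* .
\]
A reset followed by a flow of duration $t\ge0$ is therefore the map
\[
\Theta_q^t(\xi)=\xi_q^*+\Phi_q(t)(\xi-\xi_q^*),\qquad \Phi_q(t)=e^{F_qt}L_q .
\]
Note that $\Theta_q^0=\Pi_q$ and $\Theta_q^{t+s}=\Theta_q^t\circ\Theta_q^s$. For a word $w=q_1\cdots q_k$ over $\Q$, put $L_w=L_{q_1}\cdots L_{q_k}$ and $\Pi_w=\Pi_{q_1}\circ\dots\circ\Pi_{q_k}$. The empty word gives the identity.

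As in~\cite{source,goebel}, solutions are hybrid arcs $\xi(t,j)$ with consistent initial states, where $j$ counts switches. Given $\tau_d>0$ and $N_0\ge1$, we admit all solutions that satisfy the average dwell-time condition
\begin{equation}\label{eq:adt}
j'-j\le N_0+(t'-t)/\tau_d\qquad\text{whenever $(t,j)$ precedes $(t',j')$.}
\end{equation}
At most $N:=\lfloor N_0+1/\tau_d\rfloor$ switches then occur in one unit of time.

\begin{defn}
The \emph{ultimate bound} $R(\tau_d,N_0)$ is the supremum of $\limsup_{t\to\infty}|\xi(t,j)|$ over all complete solutions that satisfy~\eqref{eq:adt}. The \emph{reset radius} is $\varrho(N)=\max_{|w|\le N}|\Pi_w(0)|$.
\end{defn}

\section{Power Networks with Switching Loads, Lines and Inverter Roles}\label{sec:grid}
In the grid model of~\cite{source}, only the loads switch. We also let lines switch, and we let inverters change between grid-forming and grid-following control, as studied for instance in~\cite{lai}.

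Let $\theta_i$ be the angle of bus $i$ relative to a reference bus $0$, and let $\omega_i$ be its frequency deviation. Mode $q$ specifies the susceptance Laplacian $B_q$ of a connected graph, a set $\U_q\not\ni0$ of load and grid-following buses, net injections $P_i^q$, and response coefficients $K_i^q\ge0$. We call $(B_q,\U_q)$ the \emph{configuration} of the mode. With inertias $M_i>0$ and dampings $D_i>0$, the DC power-flow model is
\begin{subequations}\label{eq:grid}
\begin{align}
\dot\theta_i&=\omega_i-\omega_0, & M_i\dot\omega_i&=-D_i\omega_i+P_i^q-(B_q\theta)_i, & i&\notin\U_q,\\
0&=(B_q\omega)_i, & 0&=-K_i^q\omega_i+P_i^q-(B_q\theta)_i, & i&\in\U_q.\label{eq:alg}
\end{align}
\end{subequations}
Here $\theta_0=0$ is not a state, and the first equation in~\eqref{eq:alg} is the frequency divider~\cite{milano}. We also allow bus $0$ to be \emph{stiff}: then $\omega_0=0$ and its equation is dropped.

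The principal submatrix $B_q[\U_q]$ has an entrywise nonnegative inverse. Hence each mode has index at most one, and $\Pi_q$ keeps the variables outside $\U_q$ and solves~\eqref{eq:alg} for the others. At an equilibrium with $P^q=0$, all frequencies agree. They vanish, by stiffness or by summing the power balances, and then $\theta=0$. Thus Assumption~\ref{as:reg} holds.

\section{Ultimate Bounds under Deterministic Switching}\label{sec:det}
To isolate the effect of the offsets $d_q$, we assume that the homogeneous system is exponentially stable under arbitrary switching.
\begin{assump}\label{as:stab}
There are $\kappa\ge1$ and $\lambda>0$ such that
$|\Phi_{q_1}(t_1)\cdots\Phi_{q_k}(t_k)|\le\kappa e^{-\lambda(t_1+\dots+t_k)}$
for all $k$, all $q_i\in\Q$ and all $t_i\ge0$.
\end{assump}
In particular, $|L_w|\le\kappa$ for every word. This assumption is stronger than the stability of each mode required in~\cite{source}, although the two agree when all modes share $(E_q,A_q)$. Corollary~\ref{cor} below shows that it is needed for a rate-independent estimate.

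\subsection{Reduction to the Resets}
\begin{thm}\label{thm:red}
Under Assumptions~\ref{as:reg} and~\ref{as:stab}, there is a constant $C$ such that, for all $\tau_d>0$ and $N_0\ge1$, every solution satisfying~\eqref{eq:adt} obeys
\begin{equation}\label{eq:kl}
|\xi(t,j)|\le\kappa e^{-\lambda t}|\xi(0,0)|+C\bigl(1+\varrho(N)\bigr).
\end{equation}
Moreover, $1+R(\tau_d,N_0)\asymp1+\varrho(N)$.
\end{thm}

\begin{rem}
The flows affect only the constants, and long bursts have the same effect as short dwell times. If all $L_q$ are orthogonal for one inner product, then $\varrho$ is bounded by~\cite{meshulam,bauschke}, and so is $R$. A common Lyapunov function on the consistent states of the homogeneous system is not enough, as the next example shows.
\end{rem}

\begin{ex}\label{ex:transfer}
Two buses, each with net demand $P$, are joined to each other, and a transfer switch ties one of them to a stiff bus $0$. The tied bus is grid-forming and the other is grid-following. Take unit susceptances, $M_i=D_i=1$ and $K_i^q=0$. If $(\vartheta,\omega)$ is the state of the tied bus, the other bus has state $(\vartheta-P,\omega)$. Therefore
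\[
\dot\vartheta=\omega,\quad\dot\omega=-\omega-\vartheta-2P\ \text{ between transfers},\qquad
\vartheta^+=\vartheta-P,\quad\omega^+=\omega\ \text{ at a transfer}.
\]
The homogeneous system is one damped oscillator without jumps, so Assumption~\ref{as:stab} holds. Now transfer every $\tau_d$ time units. Integrating over one period shows that the attracting periodic solution has mean angle $-2P-P/\tau_d$. For $P\neq0$ this is unbounded as $\tau_d\to0$.
\end{ex}

\subsection{A Gap in the Possible Growth Rates}
In the application, the same projector is used with several load levels. We assume that these levels can move each consistency set in every algebraic direction.
\begin{assump}\label{as:load}
For each $q\in\Q$, the vectors $d_r-d_q$ with $r\in\Q$ and $L_r=L_q$ span $\ker L_q$.
\end{assump}
Every system satisfies this after finitely many load vectors are added to each pair $(E_q,A_q)$.

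\begin{defn}
The family $\{L_q\}$ has \emph{right-convergent products} (RCP)~\cite{daubechies} if $\lim_{k}L_{q_1}\cdots L_{q_k}$ exists for every infinite sequence of modes. The \emph{depth} $h(J)$ of a set $J\subseteq\Q$ is the largest length of a sequence $q_1,q_2,\dots$ in $J$ such that $\ker L_{q_i}\not\subseteq\sum_{l<i}\ker L_{q_l}$ for every $i$. We put $h=h(\Q)$.
\end{defn}
If there are $m$ distinct matrices $L_q$, then $h\le\min\{m,n\}$.

\begin{thm}\label{thm:gap}
Let Assumptions~\ref{as:reg}--\ref{as:load} hold.
\begin{enumerate}[(a)]
\item If $\{L_q\}$ is RCP, then $\sup_{\tau_d,N_0}R(\tau_d,N_0)<\infty$. This part does not need Assumption~\ref{as:load}.
\item If $\{L_q\}$ is not RCP, then $h\ge2$ and
\[
\frac{N}{(\log N)^{h-2}}\ \lesssim\ 1+R(\tau_d,N_0)\ \lesssim\ N\qquad(N\ge2).
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sharp}
For every $m\ge2$ there is a system in dimension $2m-2$ that satisfies Assumptions~\ref{as:reg}--\ref{as:load}, has $m$ distinct matrices $L_q$ and depth $h=m$, and obeys
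\begin{equation}\label{eq:sharp}
1+R(\tau_d,N_0)\asymp\frac{N}{(\log N)^{m-2}}\qquad(N\ge2).
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Under Assumptions~\ref{as:reg} and~\ref{as:load}, the following are equivalent.
\begin{enumerate}[(i)]
\item There are $\beta\in\mathcal{KL}$ and $\nu\ge0$, independent of $(\tau_d,N_0)$, such that $|\xi(t,j)|\le\beta(|\xi(0,0)|,t)+\nu$ for all solutions.
\item Assumption~\ref{as:stab} holds and $\{L_q\}$ is RCP.
\end{enumerate}
\end{cor}

\begin{rem}
Under Assumptions~\ref{as:reg}--\ref{as:load}, any estimate $R\lesssim N^{a}$ with $a<1$ implies that $R$ is bounded. The logarithms come from nested switching loops. An outer loop gains a fixed amount per cycle only if its inner loops have almost converged, and each level of inner loops costs a factor $\log N$ in the number of switches.
\end{rem}

\begin{rem}
The gap can fail without Assumption~\ref{as:load}. The transposes of the matrices in~\cite[Theorem~2]{protasov} represent nonexpansive affine maps $f_0,f_1$ of the plane. By that theorem, the largest displacement of the origin under $N$ of these maps is unbounded and $O(N^{1/3})$. The affine projectors $(x,y)\mapsto(y,y)$ and $(x,y)\mapsto(x,f_i(x))$ on $\R^4$ inherit both properties, and they are nonexpansive for $\max\{|x|,|y|\}$. Each such projector $L\xi+d$ is the reset of the mode $L\dot\xi=-\xi+d$, and these modes satisfy Assumptions~\ref{as:reg} and~\ref{as:stab}.
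\end{rem}

\subsection{Application to Power Networks}
Loads do not shift the frequency-divider equations, so~\eqref{eq:grid} need not satisfy Assumption~\ref{as:load}. The gap persists because the reset radius involves only the angles. We say that the network has \emph{variable loads} if, for each configuration $(B,\U)$, the differences of the injection vectors used with it, restricted to $\U$, span $\R^{\U}$.

\begin{prop}\label{prop:grid}
Consider networks~\eqref{eq:grid} that satisfy Assumption~\ref{as:stab}.
\begin{enumerate}[(a)]
\item If $\U_q$ is the same in all modes, or if some spanning tree is in service in all modes, then $R$ is bounded.
\item If the network has variable loads and $m$ configurations, then either $R$ is bounded or $1+R\gtrsim N/(\log N)^{m-2}$ for $N\ge2$.
\item For every $m\ge2$, some such network with variable loads, $m$ configurations and $2m-1$ buses, one of them stiff, satisfies~\eqref{eq:sharp}.
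\end{enumerate}
\end{prop}

\begin{rem}
When its modes are stable, the grid of~\cite{source} falls under Theorem~\ref{thm:gap}(a), since all modes share one projector. By Proposition~\ref{prop:grid}(a), accumulation in~\eqref{eq:grid} requires both lines and roles to switch. These are statements about the linear model. For a physical network, an unbounded $R$ means that switching can drive the model out of its small-angle range of validity.
\end{rem}

\section{Stationary Bounds under Stochastic Switching}\label{sec:rand}
Let $(q_k,v_k)_{k\ge1}$ be i.i.d., with $p_q:=\mathbb P[q_k=q]>0$ for every $q\in\Q$, $0\le v_k\le\bar v$ for a constant $\bar v$, and $\E v_k>0$. The two components may be dependent. Their joint law is part of the system data and does not vary with $\tau_d$. Mode $q_k$ is held for the time $\tau_dv_k$, so the states at the ends of the dwell intervals form the Markov chain
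\begin{equation}\label{eq:chain}
\xi_k=\Theta_{q_k}^{\tau_dv_k}(\xi_{k-1}).
\end{equation}
This is the inference model of~\cite{source} with its timer running at the nominal rate. Define the averaged reset and the set of \emph{erasable} displacements by
\[
\bar\Pi=\sum_{q\in\Q}p_q\Pi_q,\qquad
\mathcal E=\Bigl\{x\in\R^n:\ \inf_{u}|L_uL_wx|=0\ \text{ for every word }w\Bigr\},
\]
where the infimum is over all words $u$.

\begin{thm}\label{thm:rand}
Let Assumptions~\ref{as:reg} and~\ref{as:stab} hold, and let $\tau_d\in(0,1]$. The chain~\eqref{eq:chain} has a unique stationary law. The root mean square $\bar R(\tau_d)$ of $|\xi|$ under this law satisfies the following.
\begin{enumerate}[(a)]
\item If $\bigcap_q(\mathcal C_q+\mathcal E)\ne\emptyset$, then $\bar R(\tau_d)\lesssim1$.
\item If this intersection is empty and $\bar\Pi$ has a fixed point, then $1+\bar R(\tau_d)\asymp\tau_d^{-1/2}$.
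\item If $\bar\Pi$ has no fixed point, then $1+\bar R(\tau_d)\asymp\tau_d^{-1}$.
\end{enumerate}
\end{thm}

\begin{rem}
Boundedness depends neither on the positive probabilities $p_q$ nor on the dwell-time distributions. All three conditions can be checked by linear algebra. Indeed, by Lemma~\ref{lem:erase}, $\mathcal E$ is the kernel of the Ces\`aro limit of the sequence $G_0=I$, $G_{i+1}=\sum_qp_qL_q^\top G_iL_q$.
\end{rem}

\begin{ex}
In Example~\ref{ex:transfer}, choose the configuration by a fair coin at each step, and draw $P$ independently from a finite set. The two projectors have the same image, and their kernels meet only at zero, so $\mathcal E=\{0\}$. A fixed point of $\bar\Pi$ must satisfy $\theta_2=\theta_1-\E P$ and $\theta_1=\theta_2-\E P$, and one exists exactly when $\E P=0$. The consistency sets have a common point only if $P\equiv0$. Hence on-site generation that cancels the mean of a fluctuating demand lowers the order from $\tau_d^{-1}$ to $\tau_d^{-1/2}$, but does not make the state bounded.
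\end{ex}

\section{Conclusion}\label{sec:con}
For index-one switched affine DAEs whose homogeneous part is exponentially stable under arbitrary switching, the resets determine how the ultimate bound depends on the switching rate. When the loads can shift all algebraic constraints, this bound is either uniform or linear up to a power of the logarithm, and we found the optimal power. Under i.i.d.\ switching with bounded dwell times, exactly three orders occur. We do not know whether the rate in Theorem~\ref{thm:gap}(b) is always $N/(\log N)^{l}$ for an integer $l$. Higher-index systems and Markov switching also remain open.

\appendices
\section{Auxiliary Results on Products of Projectors}\label{app:A}
This appendix applies to any finite family of maps $\Pi_q(\xi)=L_q\xi+d_q$ with $L_q^2=L_q$, $L_qd_q=0$, and $|L_w|\le\kappa$ for all words. For a row vector $\eta$ and a word $w=q_1\cdots q_k$, let $\eta_i=\eta L_{q_1\cdots q_i}$, and put
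\[
\var(\eta,w)=\sum_{i=1}^k|\eta_{i-1}-\eta_i|,\qquad V(N)=\max_{|\eta|\le1,\ |w|\le N}\var(\eta,w).
\]

\begin{lem}\label{lem:dual}
We have $\varrho(N)\lesssim V(N)$. Under Assumption~\ref{as:load}, $\varrho(N)\asymp V(N)$.
\end{lem}
\begin{proof}
Let $g_i=\eta_{i-1}-\eta_i=\eta_{i-1}(I-L_{q_i})$. Since $d_q=(I-L_q)d_q$,
\[
\eta\,\Pi_w(0)=\sum_i\eta_{i-1}d_{q_i}=\sum_ig_id_{q_i}.
\]
This gives the first claim. Under Assumption~\ref{as:load}, the function $g\mapsto\max\{g(d_r-d_{r'}):L_r=L_{r'}=L_q\}$ is a norm on the row vectors that vanish on $\im L_q$. So there are a constant $c>0$ and modes $r_i,r_i'$ with projector $L_{q_i}$ such that $g_i(d_{r_i}-d_{r_i'})\ge c|g_i|$. The words $r_1\cdots r_k$ and $r_1'\cdots r_k'$ produce the same vectors $g_i$ as $w$. Subtracting their two identities gives $c\var(\eta,w)\le2\varrho(k)|\eta|$.
\end{proof}

We next split words into blocks. Such splittings, combined with induction over subfamilies, are familiar for orthogonal projections~\cite{gunturk,bauschke}. Our use of them is the length estimate in Lemma~\ref{lem:short}.

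For $J\subseteq\Q$, let $\K_J=\sum_{q\in J}\ker L_q$, and let $\K_w$ be the same sum over the letters of a word $w$. The annihilator $\mathcal Z_J$ of $\K_J$ consists of the row vectors fixed by all $L_q$ with $q\in J$. Let $|\eta|_J$ be the distance from $\eta$ to $\mathcal Z_J$. For a word $w$ over $J$, adding an element of $\mathcal Z_J$ to $\eta$ changes neither $\var(\eta,w)$ nor $|\eta L_w|_J$. In particular,
\begin{equation}\label{eq:quot}
|\eta L_w|_J\le\kappa|\eta|_J .
\end{equation}
Call $J$ \emph{tame} if $\var(\eta,w)$ is bounded over all $|\eta|\le1$ and all words $w$ over $J$. Subsets of tame sets are tame.

Suppose $\K_J\ne\{0\}$. A word $w$ over $J$ is \emph{deficient} if $\K_w\ne\K_J$. Its set $J'$ of letters then has $h(J')\le h(J)-1$, because any sequence counted by $h(J')$ can be extended by a letter of $J$. A \emph{block} is a non-deficient word formed by a deficient word and one more letter. Every word over $J$ is a concatenation of blocks followed by a deficient word, possibly empty.

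\begin{lem}\label{lem:block}
There is $c_0>0$ such that $\var(\eta,b)\ge c_0|\eta|_J$ for every $J$, every block $b$ over $J$, and every $\eta$.
\end{lem}
\begin{proof}
Let $J'$ be the set of letters of $b$. For each $q\in J'$, some $\eta_i$ satisfies $\eta_i(I-L_q)=0$, and $|\eta-\eta_i|\le\var(\eta,b)$. Hence
\[
\max_{q\in J'}|\eta(I-L_q)|\le(1+\kappa)\var(\eta,b).
\]
The left side is a seminorm with kernel $\mathcal Z_{J'}=\mathcal Z_J$, so it is equivalent to $|\eta|_J$. There are only finitely many pairs $(J',J)$.
\end{proof}

\begin{lem}\label{lem:short}
Every $J$ with $h(J)\le1$ is tame. Moreover, let $l\ge1$ be a fixed integer, and let $J$ be tame with $h(J)\le l$. For every $\epsilon\in(0,\frac12]$ and every word $w$ over $J$, there is a word $w'$ over $J$ with
\[
\K_{w'}=\K_w,\qquad|L_w-L_{w'}|\le\epsilon,\qquad|w'|\lesssim\bigl(\log(1/\epsilon)\bigr)^{l-1}.
\]
\end{lem}
\begin{proof}
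Suppose $h(J)\le1$. If $q,r\in J$ and $L_q\ne I$, then $\ker L_r\subseteq\ker L_q$, so $L_qL_r=L_q$. The partial products of a word thus change at most once, and $J$ is tame. Take for $w'$ the first letter $q$ of $w$ with $L_q\ne I$, or the empty word if there is none.

We continue by induction on $l$, and may assume $2\le h(J)\le l$. Let $W(\eta)$ be the supremum of $\var(\eta,u)$ over all words $u$ over $J$. Tameness gives $W(\eta)\le C|\eta|_J$ for some $C>c_0$. For every block $b$, Lemma~\ref{lem:block} then yields
\[
W(\eta L_b)\le W(\eta)-\var(\eta,b)\le(1-c_0/C)\,W(\eta).
\]
Choose an integer $1\le k\lesssim\log(1/\epsilon)$ with $C(1-c_0/C)^k\le\epsilon/2$. If $w$ has at least $k$ blocks, delete everything after the $k$th. This changes $\eta L_w$ by at most the remaining variation, so it changes $L_w$ by at most $\epsilon/2$. It also preserves $\K_w=\K_J$.

In either case, we are left with at most $k$ single letters and at most $k$ deficient words. Each deficient word is over a tame set of depth at most $l-1$. Replace it, by induction, with accuracy $\epsilon'=\epsilon/(2\kappa^2k)$. Each replacement preserves the kernel sum and changes the whole product by at most $\kappa^2\epsilon'$. The total error is at most $\epsilon$, and the length is
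\[
\lesssim k\bigl(1+(\log(1/\epsilon'))^{l-2}\bigr)\lesssim\bigl(\log(1/\epsilon)\bigr)^{l-1}.\qedhere
\]
\end{proof}

In the next statement, the equivalence between RCP and boundedness of $V$ is a transposed case of~\cite{veb}. We include its short proof for completeness. The growth estimate is the new part.

\begin{prop}\label{prop:var}
If $V$ is bounded, then $\{L_q\}$ is RCP. Otherwise $\{L_q\}$ is not RCP, $h\ge2$, and $V(N)\gtrsim N/(\log N)^{h-2}$ for $N\ge2$.
\end{prop}
\begin{proof}
A sequence of finite variation converges, which proves the first claim. Suppose $V$ is unbounded. Choose a non-tame set $J$ for which $\dim\K_J$ is minimal. Then $h\ge h(J)\ge2$ by Lemma~\ref{lem:short}, and the letters of each deficient word over $J$ form a tame set. It follows that $\var(\eta,u)\lesssim|\eta|_J$ whenever $u$ is a deficient word or a block.

\emph{Step 1: products of blocks do not contract.} Let $a_k$ be the supremum of $|\eta L_{b_1\cdots b_k}|_J$ over all $|\eta|_J\le1$ and all blocks $b_1,\dots,b_k$. Then $a_{k+k'}\le a_ka_{k'}$, and $a_k\le\kappa$ by~\eqref{eq:quot}. Splitting a word $w$ over $J$ into blocks gives $\var(\eta,w)\lesssim|\eta|_J\sum_{k\ge0}a_k$. If some $a_k$ were less than one, this series would converge and $J$ would be tame. Hence $a_k\ge1$ for all $k$.

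\emph{Step 2: the growth estimate.} Fix $k\ge2$. Choose $|\eta|\le1$ and blocks with $|\eta L_{b_1\cdots b_k}|_J\ge3/4$. Apply Lemma~\ref{lem:short} to the deficient part of each $b_i$, with $l=h-1$ and $\epsilon=1/(4\kappa^2k)$. Since kernel sums are preserved, we obtain blocks $b_1',\dots,b_k'$. Their total length is at most $C_2k(\log k)^{h-2}$ for a constant $C_2\ge1$, and $|\eta L_{b_1'\cdots b_k'}|_J\ge1/2$. By~\eqref{eq:quot},
\begin{equation}\label{eq:away}
|\eta L_{b_1'\cdots b_i'}|_J\ge\frac1{2\kappa}\qquad(0\le i\le k).
\end{equation}
Lemma~\ref{lem:block} now gives $\var(\eta,b_1'\cdots b_k')\ge c_0k/(2\kappa)$. For large $N$, take $k=\lfloor N/(C_2(\log N)^{h-2})\rfloor$. The remaining values of $N$ are covered by $V(N)\ge V(1)>0$.

\emph{Step 3: a divergent product.} The closure $\mathcal B$ of $\{L_b:b\text{ is a block}\}$ is compact, and its products have norm at most $\kappa$. By~\eqref{eq:away} and a diagonal argument, there are $|\eta|\le1$ and $H_1,H_2,\dots\in\mathcal B$ with $|\eta H_1\cdots H_i|_J\ge1/(2\kappa)$ for all $i$. Choose blocks with $|L_{b_i}-H_i|\le2^{-i}/(4\kappa^3)$. Then $|\eta L_{b_1\cdots b_i}|_J\ge1/(4\kappa)$ for all $i$.

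Suppose the partial products of the infinite word $b_1b_2\cdots$ converged to $L_\infty$. Then $\eta L_\infty$ would be fixed by every letter that occurs infinitely often. These include all letters of some block, so $\eta L_\infty\in\mathcal Z_J$. This contradicts the last inequality.
\end{proof}

\section{Proofs for Deterministic Switching}
\subsection{Proof of Theorem~\ref{thm:red}}
\begin{lem}\label{lem:comp}
Under Assumptions~\ref{as:reg} and~\ref{as:stab}, there is $C_1\ge1$ with the following property. Let $y_0=z_0=0$, $y_i=\Theta_{q_i}^{t_i}(y_{i-1})$ and $z_i=\Pi_{q_i}(z_{i-1})$, where $t_i\ge0$. Then
\[
|y_k-z_k|\le C_1\sum_{i=1}^kt_i\,(1+|z_{i-1}|).
\]
\end{lem}
\begin{proof}
We have
\[
y_i-z_i=\Phi_{q_i}(t_i)(y_{i-1}-z_{i-1})+\bigl(\Phi_{q_i}(t_i)-L_{q_i}\bigr)(z_{i-1}-\xi_{q_i}^*).
\]
Also $|\Phi_q(t)-L_q|\le\kappa|F_q|t$, since $\dot\Phi_q=F_q\Phi_q$. Iterate the recursion and apply Assumption~\ref{as:stab}.
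\end{proof}

The identity $\Pi_{w_1\cdots w_k}(0)=\sum_iL_{w_1\cdots w_{i-1}}\Pi_{w_i}(0)$ shows that
\begin{equation}\label{eq:sub}
\varrho(kN)\le\kappa k\,\varrho(N)\qquad\text{for all positive integers $k$ and $N$.}
\end{equation}

\emph{Upper bound.} Cut the solution up to $(t,j)$ at those of the times $t-1,t-2,\dots$ that are positive. Each piece lasts at most one unit of time and is a composition of at most $N+1\le2N$ maps $\Theta_q^s$. By Lemma~\ref{lem:comp} and~\eqref{eq:sub}, the value of this composition at $0$ has norm $\lesssim1+\varrho(N)$. If a piece ends at time $t-l$, the later pieces multiply this value by a matrix of norm at most $\kappa e^{-\lambda l}$. Summing over $l\geq0$ and adding the contribution of the initial state proves~\eqref{eq:kl}.

\emph{Lower bound.} Put $\epsilon=1/(2C_1)$ and $k=\lfloor N_0+\epsilon/\tau_d\rfloor$, so that $k\ge\epsilon N/2$. Choose $q_1,\dots,q_l$ with $1\le l\le k$ and $|z_l|=\varrho(k)$. Since resets are idempotent, we may take consecutive modes to be distinct.

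Stay in mode $q_1$ until the state is within distance one of $\xi_{q_1}^*$. Measuring time from that moment, switch to $q_i$ at time $\tau_d\max\{0,i-N_0\}$, for $i=2,\dots,l$. This burst satisfies~\eqref{eq:adt} and lasts at most $\epsilon$. By Lemma~\ref{lem:comp}, the state at its end has norm at least
\[
\varrho(k)-\tfrac12\bigl(1+\varrho(k)\bigr)-\kappa\bigl(1+\max_q|\xi_q^*|\bigr).
\]
Repeat the burst forever, resting for at least $2k\tau_d$ before and after each return to $q_1$. The resulting solution satisfies~\eqref{eq:adt}, so $1+\varrho(k)\lesssim1+R$. Finally, $\varrho(N)\lesssim\varrho(k)$ by~\eqref{eq:sub}. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor}}
Theorem~\ref{thm:gap} follows from Theorem~\ref{thm:red}, Lemma~\ref{lem:dual}, Proposition~\ref{prop:var}, and the bound $\varrho(N)\le\kappa N\varrho(1)$. Together with~\eqref{eq:kl}, these results also show that (ii) implies (i) in Corollary~\ref{cor}.

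Assume (i). Let $\Theta=\Theta_{q_k}^{t_k}\circ\dots\circ\Theta_{q_1}^{t_1}$ have linear part $\Phi$ and total duration $T$. For $N_0\geq k$, the point $\Theta(x)$ lies on a solution that starts at $\Pi_{q_1}(x)$. Put $r=8\nu+1$ and $r'=\max_q(|L_q|r+|d_q|)$. Applying (i) to both terms of $\Phi x=\Theta(x)-\Theta(0)$, with $|x|=r$, gives
\[
|\Phi|\le2\beta(r',T)/r+1/4 .
\]
So these products are uniformly bounded, and they have norm at most $1/2$ once $T$ reaches some $T_0>0$. Cutting a product at multiples of $T_0$ proves Assumption~\ref{as:stab}. Since $R\le\nu$, Theorem~\ref{thm:gap} then gives RCP. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}
Index the coordinates by \emph{sites} $r_2,\dots,r_m,s_2,\dots,s_m$. We define $L_1,\dots,L_m$ as the substochastic transition matrices of a particle that can be killed.
\begin{itemize}
\item Letter $1$ moves the particle from any $r_j$ to $s_2$.
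\item Letter $i\ge2$ kills the particle if it is at $r_j$ or $s_j$ with $j<i$. If $i<m$, it moves the particle from $s_i$ to $r_i$ or to $s_{i+1}$, by a fair coin. If $i=m$, it moves the particle from $s_m$ to $r_m$; we call this move a \emph{lap}.
\end{itemize}
In all other cases the particle stays where it is. No letter moves the particle from one of its own destinations, so $L_i^2=L_i$. All products are substochastic, hence bounded.

Take the modes $L_i\dot\xi=-\xi+b$, where $b$ is zero or a standard basis vector. They have projector $L_i$, transition matrix $e^{-t}L_i$ and offset $(I-L_i)b$. Assumptions~\ref{as:reg}--\ref{as:load} therefore hold. We show below that $V$ is unbounded and that $V(N)\lesssim N/(\log N)^{m-2}$. Since $h\le m$, Proposition~\ref{prop:var} then forces $h=m$ and $V(N)\asymp N/(\log N)^{m-2}$. Lemma~\ref{lem:dual} and Theorem~\ref{thm:red} give~\eqref{eq:sharp}.

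\emph{Step 1: $V$ is unbounded.} For $2\le i\le m$, there is a limit $T_i$ of products of $L_1,\dots,L_{i-1}$ that sends $s_2$ to $s_i$ with probability one. Indeed, take $T_2=I$. For $i<m$, the matrix $T_iL_iL_1$ fixes $s_{i+1}$ and sends $s_2$ to $s_2$ or $s_{i+1}$ with equal probabilities. Any limit point of its powers serves as $T_{i+1}$.

Now $T_mL_mL_1$ takes $s_2$ through $s_m$ and $r_m$ back to $s_2$. Repeating this cycle $k$ times, with $T_m$ replaced by a sufficiently close product, gives variation at least $k$.

The upper bound is trivial for $m=2$, so let $m\ge3$ from now on.

\emph{Step 2: short words are unreliable.} We claim the following for $3\le i\le m$ and integers $\ell\ge1$.
\begin{quote}
If $w$ is a word over $\{1,\dots,i-1\}$ with $|w|\le\ell^{\,i-2}$, then a particle started at $s_2$ fails to end at $s_i$ with probability at least $2^{-(i-2)\ell}$.
\end{quote}
For $i=3$ there are at most $\ell$ coin tosses, and the particle fails if all of them select $r_2$.

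Assume the claim for some $i<m$, and let $w$ be a word over $\{1,\dots,i\}$ with $|w|\le\ell^{\,i-1}$. Append the infinite tail $i\,1\,i\,1\cdots$ and parse the result as
\[
u_0\,i\,u_0'\,1\;u_1\,i\,u_1'\,1\cdots,
\]
where no $u_j$ contains $i$ and no $u_j'$ contains $1$. The nonempty $u_j$ are disjoint subwords of $w$, so $|u_{j^*}|\le\ell^{\,i-2}$ for some $j^*<\ell$.

Suppose the particle is at $s_2$ when $u_j$ begins. If it is not at $s_i$ when $u_j$ ends, then it is dead or at a site of index less than $i$, so it is dead after the next letter. If it is at $s_i$, then with probability $1/2$ it moves to $r_i$, stays there during $u_j'$, and returns to $s_2$.

Hence, with probability at least $2^{-\ell}$, the particle is dead or at $s_2$ when $u_{j^*}$ begins. By the induction hypothesis, it is eventually killed with probability at least $2^{-\ell}2^{-(i-2)\ell}$. A particle that is at $s_{i+1}$ when $w$ ends is never killed by the tail. This proves the claim for $i+1$.

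\emph{Step 3: counting laps.} Let $|w|\le N$, with $N$ so large that $\ell=\lfloor(\log_2N)/(2m-4)\rfloor\ge1$. Start the particle at any site, and condition on the time of its first lap, if there is one. Parse the rest of $w$ as
\[
u_0'\,1\,u_1\,m\;u_1'\,1\,u_2\,m\cdots,
\]
where no $u_j$ contains $m$ and no $u_j'$ contains $1$. A surviving particle begins each $u_j$ at $s_2$. At the letter $m$ that follows, it either makes a lap or is dead, and no other laps occur.

At most $N/\ell^{\,m-2}$ of the words $u_j$ are longer than $\ell^{\,m-2}$. By Step~2, each of the others is fatal with conditional probability at least $2^{-(m-2)\ell}\ge N^{-1/2}$. Therefore
\[
\E[\text{number of laps}]\le1+\frac N{\ell^{\,m-2}}+\sum_{j\ge1}(1-N^{-1/2})^j\lesssim\frac N{(\log N)^{m-2}} .
\]

\emph{Step 4: from laps to variation.} Count being killed as a move. Consider any site and any position in the word, and suppose the next $m-2$ tosses all select the site $s_{i+1}$. Then within $m$ moves the particle makes a lap, is killed, or stops moving. The conditional expected number of moves until one of these events is thus at most $m2^{m-2}$. Consequently,
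\[
\E[\text{number of moves}]\le m2^{m-2}\bigl(1+\E[\text{number of laps}]\bigr).
\]
If $\eta$ is a standard basis row, then $\eta_i$ is the distribution of the particle over the sites after $i$ letters. So $|\eta_{i-1}-\eta_i|$ is at most twice the probability of a move at step $i$. Summing over $i$, and expanding a general $\eta$ in the basis, gives $V(N)\lesssim N/(\log N)^{m-2}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:grid}}
The resets preserve the subspace $\{\omega=0\}$, which contains the origin. Hence $\varrho$ is the reset radius of their restrictions to that subspace. The restriction of $\Pi_q$ keeps $\theta_i$ for $i\notin\U_q$ and solves $(B_q\theta)_i=P_i^q$ on $\U_q$. Its linear part depends only on the configuration and has kernel $\R^{\U_q}$. Its offset is $B_q[\U_q]^{-1}P^q_{\U_q}$, extended by zero.

(a) By Theorem~\ref{thm:red} it suffices to bound $\varrho$. If $\U_q$ is constant, then $\Pi_q\circ\Pi_r=\Pi_q$, so $\varrho(N)=\varrho(1)$.

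Suppose instead that there is a common spanning tree. Let $l_i$ be the number of tree edges between bus $i$ and bus $0$, and put $\phi_i=1-\epsilon^{l_i}$. For $i\ne0$, let $b_i^q>0$ be the susceptance of the line from $i$ to its parent. For small $\epsilon\in(0,1)$,
\[
(B_q\phi)_i\ge\epsilon^{l_i}\bigl(b_i^q/\epsilon-(B_q)_{ii}\bigr)>0\qquad\text{for all $q$ and all $i\ne0$.}
\]
Rescale $\phi$ so that $(B_q\phi)_i\ge|P_i^q|$ for all these $q$ and $i$. Suppose $|\theta_i|\le\phi_i$ for all $i$, and let $\theta^+$ be the reset of $\theta$ in mode $q$. The vectors $f=\phi\pm\theta^+$ are nonnegative outside $\U_q$ and satisfy $(B_qf)_i\ge0$ on $\U_q$. Hence $B_q[\U_q]f_{\U_q}\ge0$, and so $f\ge0$. The box $|\theta_i|\le\phi_i$ is therefore invariant, and $\varrho$ is bounded.

(b) With variable loads, the restricted resets satisfy Assumption~\ref{as:load}. Their linear parts have bounded products and depth at most $m$. Apply Lemma~\ref{lem:dual} and Proposition~\ref{prop:var} to them, and then Theorem~\ref{thm:red} to the network.

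(c) Take as buses the sites from the proof of Theorem~\ref{thm:sharp}, together with a stiff bus $0$. In configuration $i$, let $\U$ be the set of sites at which letter $i$ moves or kills the particle. Join each bus of $\U$ to its one or two destinations, or to bus $0$ if the particle is killed there. Join every other site to bus $0$. Use unit susceptances, $M_a=1$, $D_a=3$ and $K_a^q=0$, and let the injection vector be zero or any standard basis vector. The network has variable loads, and the linear reset is $(\theta,\omega)\mapsto(L_i\theta,L_i\omega)$. By Lemma~\ref{lem:dual} and the proof of Theorem~\ref{thm:sharp}, $\varrho(N)\asymp N/(\log N)^{m-2}$.

It remains to verify Assumption~\ref{as:stab}. On a consistent state of the homogeneous system, each site $a\notin\U$ satisfies
\[
(B\theta)_a=\theta_a+\tfrac12(\theta_a-\theta_{a'}).
\]
Here $a'$ is the other destination of $s_i$ if $2\le i<m$ and $a\in\{r_i,s_{i+1}\}$, and $a'=a$ otherwise. With $\zeta=\theta+\omega$, we obtain
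\[
\dot\theta_a=\zeta_a-\theta_a,\qquad\dot\zeta_a=-2\zeta_a+\tfrac12(\theta_a+\theta_{a'}).
\]
Let $Y=\max\{\|\theta\|_\infty,\frac32\|\zeta\|_\infty\}$. Since $L_i$ is substochastic, resets do not increase $Y$, and on consistent states the maximum is attained outside $\U$. If $|\theta_a|=Y>0$, then $\frac d{dt}|\theta_a|\le-Y/3$. If $\frac32|\zeta_a|=Y>0$, then $\frac d{dt}\frac32|\zeta_a|\le-Y/2$. So Assumption~\ref{as:stab} holds with $\lambda=1/3$, and Theorem~\ref{thm:red} gives~\eqref{eq:sharp}. \hfill$\blacksquare$

\section{Proofs for Stochastic Switching}
Put $\gamma_i(x)=\E|L_{q_1\cdots q_i}x|^2$. The next lemma identifies $\mathcal E$ with a deterministic stable subspace, in the spirit of Furstenberg and Kifer~\cite{furstenberg}.

\begin{lem}\label{lem:erase}
Under Assumptions~\ref{as:reg} and~\ref{as:stab}, the set $\mathcal E$ is a subspace that is invariant under every $L_q$. If $x\in\mathcal E$, then $\gamma_i(x)\to0$ exponentially. If $x\notin\mathcal E$, then $\inf_i\gamma_i(x)>0$.
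\end{lem}
\begin{proof}
Let $\mathcal E'=\{x:\gamma_i(x)\to0\}$. This is a subspace, and it is invariant because $p_q\gamma_i(L_qx)\le\gamma_{i+1}(x)$. Hence $\mathcal E'\subseteq\mathcal E$. Since $\gamma_{i+l}\le\kappa^2\gamma_i$, we have $\inf_i\gamma_i(x)>0$ outside $\mathcal E'$.

Let $\mathcal T(G)=\sum_qp_qL_qGL_q^\top$. The matrix $\mathcal T^i(xx^\top)$ is positive semidefinite with trace $\gamma_i(x)$, so it tends to zero for $x\in\mathcal E'$. In finite dimensions, an orbit of a linear map that tends to zero does so exponentially.

Finally, let $x\in\mathcal E$. The function $y\mapsto\inf_u|L_uy|$ is $\kappa$-Lipschitz, so it vanishes on the compact closure $O$ of the set of all $L_wx$. Given $\epsilon>0$, there is thus a finite list of words such that each point of $O$ is sent into the open $\epsilon$-ball by one of them. Every word has positive probability. Hence $L_{q_i}\cdots L_{q_1}x$ enters this ball almost surely, and its norm is at most $\kappa\epsilon$ from then on. Bounded convergence gives $x\in\mathcal E'$.
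\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:rand}.}
Write $\|\cdot\|$ for the $L^2$ norm of a random vector or matrix. Let $y_k,z_k$ be as in Lemma~\ref{lem:comp}, with $t_i=\tau_dv_i$, and put $\sigma(k)=\max_{i\le k}\|z_i\|$. That lemma gives
\begin{equation}\label{eq:l2}
\|y_k-z_k\|\le C_1\bar v\tau_dk\bigl(1+\sigma(k)\bigr).
\end{equation}

\emph{Step 1: reduction to $\sigma$.} By convexity in $\tau_d\in[0,1]$,
\[
\E e^{-2\lambda\tau_dv_1}\le1-\tau_d\bigl(1-\E e^{-2\lambda v_1}\bigr)\le e^{-2c\tau_d}
\]
for a constant $c>0$. The linear part of $k$ steps of~\eqref{eq:chain} thus has $L^2$ norm at most $\kappa e^{-c\tau_dk}$. As in the usual backward iteration~\cite{diaconis}, the points $\Theta_{q_1}^{t_1}\circ\dots\circ\Theta_{q_k}^{t_k}(0)$ converge in $L^2$ to a vector $X$. From every initial law, $\xi_k$ converges in distribution to $X$. So the law of $X$ is the unique stationary law, and $\bar R=\|X\|$.

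Group the backward composition into runs of $k_1=\lceil1/\tau_d\rceil$ maps. The value of each run at $0$ has the law of $y_{k_1}$ and is independent of the preceding runs. By~\eqref{eq:l2},
\[
\bar R\le\sum_{l\ge0}\kappa e^{-cl}\|y_{k_1}\|\lesssim1+\sigma(k_1).
\]
Conversely, start the chain in its stationary law. Since $|\xi_k-y_k|\le\kappa|\xi_0|$, we have $\|y_k\|\le(1+\kappa)\bar R$ for all $k$. Using~\eqref{eq:l2} for every $k\le k_2:=\lfloor1/(2C_1\bar v\tau_d)\rfloor$ gives
\[
\sigma(k_2)\le1+2(1+\kappa)\bar R .
\]
It therefore suffices to show that $1+\sigma(k)$ has order $1$, $\sqrt k$ and $k$ in cases (a), (b) and (c), respectively.

\emph{Step 2: cases (a) and (b).} For $x\in\R^n$, put $\delta_q=\Pi_q(x)-x$. Telescoping gives
\begin{equation}\label{eq:tel}
\Pi_{q_1\cdots q_k}(x)-x=\sum_{i=1}^kL_{q_1\cdots q_{i-1}}\delta_{q_i}.
\end{equation}
The left side is within $(1+\kappa)|x|$ of $\Pi_{q_1\cdots q_k}(0)$, which has the law of $z_k$. The $i$th summand has second moment $\sum_qp_q\gamma_{i-1}(\delta_q)$.

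In case (a), take $x\in\bigcap_q(\mathcal C_q+\mathcal E)$. Then $\delta_q\in(L_q-I)\mathcal E\subseteq\mathcal E$. By Lemma~\ref{lem:erase}, the summands decay exponentially in $L^2$, so $\sigma$ is bounded.

In case (b), take a fixed point $x$ of $\bar\Pi$. Then $\sum_qp_q\delta_q=0$, so the summands in~\eqref{eq:tel} are martingale differences and are orthogonal in $L^2$. Some $\delta_q$ lies outside $\mathcal E$, since otherwise $x=\Pi_q(x)-\delta_q\in\mathcal C_q+\mathcal E$ for all $q$. By Lemma~\ref{lem:erase}, the second moments of the summands lie between two positive constants. Hence $1+\sigma(k)\asymp\sqrt k$.

\emph{Step 3: case (c).} Write $\bar\Pi(\xi)=\bar L\xi+\bar d$. The powers of $\bar L$ are averages of products $L_w$, so they are bounded. Thus $\R^n=\ker(I-\bar L)\oplus\im(I-\bar L)$. Decompose $\bar d=d^0+(I-\bar L)x$ with $\bar Ld^0=d^0$. Since $\bar\Pi$ has no fixed point, $d^0\ne0$. Now
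\[
\E z_k=\sum_{i=0}^{k-1}\bar L^i\bar d=kd^0+(I-\bar L^k)x .
\]
Together with $\sigma(k)\le\varrho(k)\lesssim k$, this gives $1+\sigma(k)\asymp k$. \hfill$\blacksquare$

\end{document}
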